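# Error Bounds from Pointwise Convergence Rates of Picard Iterations on Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when an error bound follows from a convergence rate $O(n^{-\beta})$ whose constant may depend on the starting point. We consider nonexpansive mappings of a Hilbert space with a unique fixed point and Hölder smoothness of order $s>1$. The mapping is either a short gradient step for a convex function, or satisfies $s\le2$ and has an invertible derivative at the fixed point. There are two thresholds. If $\beta>1/(s-1)$, a Hölder error bound holds. If $\beta>1/(2(s-1))$, some error bound holds, but for $\beta\le1/(s-1)$ it can be worse than any prescribed one, already in the plane. For every $\beta<1/(2(s-1))$ we construct a gradient step on $\ell_2$ whose Picard sequences all converge at the rate $O(n^{-\beta})$ and which has no error bound on any ball about its fixed point. The single value $\beta=1/(2(s-1))$ is left undecided.

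**Keywords** Averaged operators · Error bounds · Metric subregularity · Picard iteration · Arbitrarily slow convergence · Uniform boundedness

**Mathematics Subject Classification** 47H09 · 47J26 · 49J53 · 65K10

## 1 Introduction

Let $T$ be a nonexpansive self-mapping of a real Hilbert space $\mathcal H$. An *error bound* for $T$ on a set $U$ is an inequality

$$\operatorname{dist}(x,\operatorname{Fix}T)\le\kappa(\|x-Tx\|)\quad\forall x\in U,\qquad\text{where }\lim_{t\searrow0}\kappa(t)=0.\tag{1}$$

Luke, Thao and Tam [10] asked how far such a bound is necessary for strong convergence of the Picard iterates $T^nx$. They showed that (1) holds on bounded sets in finite dimensions, with a function $\kappa$ that is only implicit [10, Theorem 3]. In a general Hilbert space they derived (1) from a decrease condition on $\operatorname{dist}(\cdot,\operatorname{Fix}T)$ that holds *uniformly* on $U$ [10, Theorem 4]. Without uniformity they obtained a bound only along one sequence of iterates [10, Proposition 1].

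The other converse results for nonlinear mappings that we know also assume uniformity, either through a common contraction factor [9, Theorem 3.12] or through a common rate [8]. The mechanism is simple: if $\operatorname{dist}(T^nx,\operatorname{Fix}T)\le\lambda_n\to0$ for all $x\in U$, then (1) holds with $\kappa(t)=\inf_n(nt+\lambda_n)$. For linear mappings, uniformity comes for free. Alternating projections between subspaces converge either linearly or arbitrarily slowly [3], and the same dichotomy holds for strongly convergent powers of linear operators [1, 6]. Thus any rate that holds from every starting point, with a constant depending on that point, forces a linear error bound. Accordingly, the mappings without error bounds cited in [10, Remark 2 and Example 2] either fail to converge strongly or converge arbitrarily slowly.

The question studied here is how much of this principle survives for nonlinear mappings, that is, how far uniformity can be removed from [10, Theorem 4]. The answer depends on smoothness. Suppose that $T$ has a unique fixed point and is smooth of order $s>1$. Suppose also that $T$ is a gradient step, or that $s\le2$ and its derivative at the fixed point is invertible (Assumption 1). In Section 3 we show that a pointwise rate $O(n^{-\beta})$ implies an error bound when $\beta>1/(2(s-1))$ (Theorem 1), and an explicit Hölder bound when $\beta>1/(s-1)$ (Theorem 2). In Section 4 we show that neither threshold can be lowered, for any $s$ (Theorems 3 and 4). Between the thresholds the error bound is therefore implicit in a strong sense: it always exists, but no $\kappa$ can be named in advance. For a mapping with Lipschitz derivative, the critical rates are $n^{-1/2}$ and $n^{-1}$.

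The positive results combine the Baire category argument of the linear theory with inequalities of Glaeser [7] and Landau–Kolmogorov type. Planar convex functions with irregular behavior at a sequence of scales were used in [4, 5] to violate the Kurdyka–Łojasiewicz inequality. The new requirement in our examples is that *every* Picard sequence converges at a prescribed rate. Section 2 collects definitions and standard facts.

## 2 Preliminaries

We write $G:=\mathrm{Id}-T$ and, when $T$ is differentiable, $S(z):=G'(z)$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 1**

(i) Let $s=\nu+\theta$, where $\nu\ge1$ is an integer and $\theta\in(0,1]$. A mapping is of *class* $\mathcal C^s$ if it is $\nu$ times Fréchet differentiable and, on each bounded set, these derivatives are bounded and the last is $\theta$-Hölder continuous. In particular, $\mathcal C^2$ means a Lipschitz derivative.

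(ii) $T$ is a *gradient step* if $G=\nabla f$, where $f$ is convex, $\min f=0$, and $\nabla f$ is Lipschitz with a constant $L<1$.

**Assumption 1** The mapping $T:\mathcal H\to\mathcal H$ is nonexpansive and of class $\mathcal C^s$, $\operatorname{Fix}T=\{0\}$, and one of the following holds:

(a) $s\le2$ and $T'(0)$ is invertible;

(b) $T$ is a gradient step.

Invertibility of $T'(0)$ is automatic in case (b). It is also automatic if $T$ is averaged with constant $\gamma>1$ in the sense of [10, Definition 1], since then $\|S(0)\|<1$.

**Definition 2** Let $\operatorname{Fix}T=\{0\}$. We say that $T$ has *pointwise rate* $\beta>0$ if $\sup_n n^\beta\|T^nx\|<\infty$ for each $x$ in some neighborhood of $0$.

**Fact 1** (Error bounds and approximate fixed points) *Let $T$ be nonexpansive with $\operatorname{Fix}T=\{0\}$, and let $U$ be a bounded set containing $0$. Then $T$ has no error bound on $U$ if and only if there are $y_k\in U$ with $\inf_k\|y_k\|>0$ and $Gy_k\to0$. Any such sequence converges weakly to $0$.*

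*Proof* For the equivalence, consider $\kappa(t)=\sup\{\|y\|:y\in U,\ \|Gy\|\le t\}$ as in [10, Lemma 1]. The last assertion is the demiclosedness principle [2, Chapter 4]. □

**Fact 2** (Gradient steps) *A gradient step $T$ is firmly nonexpansive. Moreover,*

$$\langle Gx-Gy,x-y\rangle\ge\|Gx-Gy\|^2,\qquad f(Tx)\le f(x)-\tfrac12\|Gx\|^2.$$

*If $0\in\operatorname{Fix}T$, then $2f(Tx)\le\|x\|^2-\|Tx\|^2$. If $T$ is of class $\mathcal C^s$, then $S(z)$ is self-adjoint and $0\le S(z)\le L\,\mathrm{Id}$.*

*Proof* See [2, Chapter 18]. The third inequality follows from the second and $f(x)\le\langle Gx,x\rangle$. □

**Fact 3** *If $0<u_{n+1}\le u_n-cu_n^{1+q}$ for all large $n$, where $q>0$, then $u_n=O(n^{-1/q})$.*

*Proof* Eventually $u_{n+1}^{-q}\ge u_n^{-q}+cq$. □

**Fact 4** (Taylor coefficients) *If the $\nu$-th derivative of $\varphi:[0,t]\to\mathbb R$ is $\theta$-Hölder with constant $\Lambda$, then*

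$$t^j|\varphi^{(j)}(0)|\le C\big(\sup|\varphi|+\Lambda t^{\nu+\theta}\big),\qquad 0\le j\le\nu,$$

*where $C$ depends only on $\nu$.*

*Proof* The expression in parentheses bounds the Taylor polynomial of $\varphi$ on $[0,t]$. Rescale to $[0,1]$ and use the equivalence of norms on polynomials of degree at most $\nu$. □

## 3 Sufficient Conditions for Error Bounds

We first make the rate uniform on an open set. This set need not contain the fixed point, so the lemma does not by itself yield an error bound.

**Lemma 1** *Let $T$ satisfy Assumption 1 and have pointwise rate $\beta$. There are a nonempty open set $V$ and a constant $C_1$ such that $T^N(V)$ is open for every $N$, and every Picard sequence $(z_n)$ with $z_0\in V$ satisfies*

$$\|z_n\|\le C_1n^{-\beta}\quad\forall n\ge1.\tag{2}$$

*In case (b), these sequences also satisfy, with $C$ independent of $z_0$,*

$$f(z_n)\le Cn^{-2\beta-1},\qquad\|Gz_n\|\le Cn^{-\beta-1}\quad\forall n\ge1.\tag{3}$$

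*Proof* Choose an open ball $B$ about $0$ on which the pointwise rate holds and $T'$ is invertible. Then $T(B)\subset B$, and $T|_B$ is an open mapping. For $C_1=1,2,\dots$, the sets of $z_0\in B$ satisfying (2) are relatively closed and cover $B$. By Baire's theorem one of them contains a nonempty open set $V$.

In case (b), both $f(z_n)$ and $\|Gz_n\|$ are nonincreasing. Summing the inequalities of Fact 2 gives, for $m<n$,

$$2(n-m)f(z_n)\le\|z_m\|^2,\qquad(n-m)\|Gz_n\|^2\le2f(z_m).$$

Taking $m=\lfloor n/2\rfloor$ yields (3). □

Both theorems of this section are proved by perturbing these sequences, with the following notation. Let $(y_k)$ satisfy $0<\rho\le\|y_k\|\le R$, and let $N$ be given. Fix $x\in T^N(V)$ and $\delta>0$ such that $x+ty_k\in T^N(V)$ for all $t\in[0,\delta]$ and all $k$. Then fix $M>N$ with $2C_1M^{-\beta}<\delta\rho/2$. Writing $y=y_k$, put

$$z_n(t):=T^{n-N}(x+ty),\qquad v_n(t):=\tfrac{d}{dt}z_n(t),\qquad n\ge N,\ t\in[0,\delta].$$

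The points $z_n(t)$ satisfy (2), and also (3) in case (b). We have $v_N=y$ and $v_{n+1}=T'(z_n)v_n$, so $\|v_n\|\le\|y\|$. In case (b), $\|v_n\|^2-\|v_{n+1}\|^2\ge\langle S(z_n)v_n,v_n\rangle$, whence

$$\sum_{n\ge N}\langle S(z_n)v_n,v_n\rangle\le\|y\|^2.\tag{4}$$

The choice of $M$ makes it **impossible** that

$$\langle v_M(t),y\rangle\ge\tfrac12\|y\|^2\quad\forall t\in[0,\delta].\tag{5}$$

Indeed, integrating (5) would give $\delta\rho/2\le\|z_M(\delta)-z_M(0)\|\le2C_1M^{-\beta}$.

In the rest of this section, $C$ is independent of $N,x,\delta,M,k$ and $t$. The symbol $o(1)$ refers to $k\to\infty$ with $N,x,\delta,M$ fixed, uniformly in $t$ and in indices between $N$ and $M$.

The next lemma shows that where one step barely reduces the distance to an approximate fixed point, this reduction is insensitive to perturbations.

**Lemma 2** *Let $T$ satisfy Assumption 1, let $R>0$, and put $\mu:=1-1/s$. There are constants $C_0,C$ such that, whenever $\|y\|\le R$, the function*

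$$g(z):=\|z-y\|^2-\|Tz-y\|^2+C_0\|Gy\|$$

*is nonnegative for $\|z\|\le2$ and satisfies, for $\|z\|\le1$ and $v\in\mathcal H$,*

$$|\langle\nabla g(z),v\rangle|\le\begin{cases}Cg(z)^\mu\|v\|&\text{in case (a)},\\[2pt] Cg(z)^{\mu/2}\langle S(z)v,v\rangle^{1/2}+2\|Gz\|\,\|v\|&\text{in case (b)}.\end{cases}$$

*Proof* Since $\|Tz-y\|\le\|z-y\|+\|Gy\|$, the function $g$ is nonnegative for $\|z\|\le2$ once $C_0$ is large. It is also bounded there, uniformly in $y$. We have

$$\nabla g(z)=2(z-y)-2T'(z)^*(Tz-y).$$

(a) This gradient is $(s-1)$-Hölder on the ball of radius $2$, uniformly in $y$. Moving a distance $u\le1$ from $z$ in the direction $-\nabla g(z)$ gives $0\le g(z)-u\|\nabla g(z)\|+Cu^s$. Take $u$ to be a small fixed multiple of $g(z)^{1/s}$, or let $u\to0$ if $g(z)=0$.

(b) Put $h:=\langle Gz-Gy,z-y\rangle$. By Fact 2, $\|Gz\|^2\le h+C\|Gy\|$. Hence, for $C_0$ large,

$$g(z)=2\langle Gz,z-y\rangle-\|Gz\|^2+C_0\|Gy\|\ge h.$$

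The function $\varphi(u):=\langle G(z+u(y-z))-Gz,\,y-z\rangle$ is nondecreasing on $[0,1]$, with $\varphi(0)=0$ and $\varphi(1)=h$. Fact 4 on $[0,u]$ gives $\varphi'(0)\le C(h/u+u^{s-1})$. Choosing $u$ as in (a), we obtain

$$\langle S(z)(z-y),z-y\rangle=\varphi'(0)\le Cg(z)^\mu.$$

Finally, $\frac12\nabla g(z)=S(z)(z-y)+T'(z)Gz$. Apply the Cauchy–Schwarz inequality for the nonnegative form $\langle S(z)\cdot,\cdot\rangle$. □

**Theorem 1** (Implicit error bounds from pointwise rates) *Let $T$ satisfy Assumption 1 and have pointwise rate $\beta>\frac1{2(s-1)}$. Then $T$ has an error bound on every bounded set.*

*Proof* Suppose not. Fact 1 gives $y_k\rightharpoonup0$ with $\rho\le\|y_k\|\le R$ and $\varepsilon_k:=\|Gy_k\|\to0$. We use the notation above, with $N$ so large that $C_1N^{-\beta}\le1$. A further condition on $N$ appears below. Let $g$ be the function of Lemma 2 for $y=y_k$. For $N\le m\le l$,

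$$\sum_{i=m}^{l-1}g(z_i)=\|z_m-y\|^2-\|z_l-y\|^2+C_0\varepsilon_k(l-m).\tag{6}$$

We draw two consequences from this identity. First, take $l=\lfloor\varepsilon_k^{-1/2}\rfloor$, which exceeds $2M$ for large $k$. Since $g(z_i)\ge0$ and $\|z_l\|\le C_1l^{-\beta}$,

$$\sum_{i=m}^{2m-1}g(z_i)\le\|z_m\|^2-2\langle z_m,y\rangle+o(1),\qquad N\le m\le M.\tag{7}$$

Second, differentiating (6) in $t$, with $m=N$ and $l=n$, gives

$$\langle v_n,y\rangle=\|y\|^2+\langle z_n,v_n\rangle-\langle z_N,y\rangle+\frac12\sum_{i=N}^{n-1}\langle\nabla g(z_i),v_i\rangle.\tag{8}$$

We claim that, for large $k$,

$$\langle v_n(t),y\rangle\ge\tfrac12\|y\|^2\qquad\forall t\in[0,\delta],\quad N\le n\le M.$$

This is clear for $n=N$. Suppose that it holds for all indices $m$ with $N\le m<n$. For these $m$, the function $t\mapsto\langle z_m(t),y\rangle$ is increasing, so

$$\langle z_m(t),y\rangle\ge\langle T^{m-N}x,y_k\rangle=o(1)$$

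by weak convergence. Only finitely many fixed vectors $T^{m-N}x$ occur, so one lower bound on $k$ serves for all steps of the induction. By (2), the right side of (7) is then at most $2C_1^2m^{-2\beta}$. Hölder's inequality gives

$$\sum_{i=m}^{2m-1}g(z_i)^\mu\le Cm^{1-\mu}m^{-2\beta\mu}=Cm^{-\eta},\qquad\eta:=\frac{2\beta(s-1)-1}{s}>0.$$

Summing over those $m=N,2N,4N,\dots$ that are less than $n$, we obtain $\sum_{i=N}^{n-1}g(z_i)^\mu\le CN^{-\eta}$.

By Lemma 2, the sum in (8) has absolute value at most $CN^{-\eta}$ in case (a). In case (b) it has absolute value at most $C(N^{-\eta/2}+N^{-\beta})$, by (3), (4) and the Cauchy–Schwarz inequality. In both cases,

$$\langle v_n,y\rangle\ge\|y\|^2-C(N^{-\eta/2}+N^{-\beta}).$$

As $C$ is independent of $N$, we may choose $N$ at the outset so that the subtracted term is at most $\rho^2/2$. This completes the induction. The case $n=M$ is (5), a contradiction. □

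Doubling the threshold makes the bound explicit.

**Theorem 2** (Explicit error bounds from pointwise rates) *Let $T$ satisfy Assumption 1 and have pointwise rate $\beta>\frac1{s-1}$. Let $p$ be the largest odd integer not exceeding $1+1/\beta$. For every bounded set $U$ there is a $K>0$ such that*

$$\|x\|\le K\|x-Tx\|^{1/p}\quad\forall x\in U.$$

*In particular, the error bound is linear if $s\le2$.*

*Proof* By Theorem 1 it suffices to prove the bound near $0$. If it fails there, then there are unit vectors $y_k$ and numbers $r_k\searrow0$ with $\|G(r_ky_k)\|=o(r_k^p)$. We derive (5) for this sequence $(y_k)$.

(a) Here $\beta>1$, so $p=1$ and $S(0)y_k\to0$. Therefore

$$\|v_{n+1}-y\|\le\|v_n-y\|+\|S(z_n)y\|\le\|v_n-y\|+Cn^{-\beta(s-1)}+o(1).$$

Thus $\|v_M-y\|\le CN^{1-\beta(s-1)}+o(1)$, which gives (5) when $N$ and then $k$ are large.

(b) Note that $p<s$. The functions $\varphi_k(u):=f(uy_k)$ are of class $\mathcal C^{s+1}$, uniformly in $k$. By convexity,

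$$0\le\varphi_k\le r_k\|G(r_ky_k)\|=o(r_k^{p+1})\quad\text{on }[0,r_k].$$

Fact 4 on this interval, with smoothness $\min\{s,p+1\}+1$, shows that $\varphi_k^{(j)}(0)\to0$ for $j\le p+1$. If $s>p+1$, then also $\varphi_k^{(p+2)}(0)\to0$, because $p+2$ is odd and $\varphi_k\ge0$ on both sides of $0$. Hence, with $q:=\min\{s,p+2\}>1+1/\beta$,

$$f(uy_k)\le Cu^{q+1}+o(1)\quad\text{uniformly in }u\in[0,1].\tag{9}$$

Let $\|z\|\le u\le1$ and $w\in\{0,uy\}$. On the segment from $z$ to $w$ we have $0\le f\le f(z)+f(uy)$. Fact 4 with $j=2$, applied to $f$ along this segment, gives

$$\langle S(z)(w-z),w-z\rangle\le C\big(f(z)+f(uy)+u^{s+1}\big).$$

Since $uy$ is the difference of the two vectors $w-z$, the same bound holds for $u^2\langle S(z)y,y\rangle$.

Fix $b$ with $1/(q-1)<b<\beta$. Take $z=z_n$ and $u=n^{-b}$, which is permitted by (2) when $N$ is large. By (3) and (9),

$$\langle S(z_n)y,y\rangle\le C\big(n^{-1-2(\beta-b)}+n^{-b(q-1)}\big)+o(1).$$

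Both powers of $n$ are summable. Choosing $N$ and then $k$ large, we obtain $\sum_{n=N}^{M-1}\langle S(z_n)y,y\rangle\le1/4$. By (4) and the Cauchy–Schwarz inequality,

$$\langle v_M,y\rangle=1-\sum_{n=N}^{M-1}\langle S(z_n)v_n,y\rangle\ge\tfrac12,$$

which is again (5). □

**Corollary 1** (Smooth gradient steps) *Let $T$ be a gradient step with $\operatorname{Fix}T=\{0\}$ that is of class $\mathcal C^s$ for every $s$. If $T$ has some pointwise rate $\beta>0$, then it has a Hölder error bound on every bounded set.*

*Proof* Apply Theorem 2 with $s>1+1/\beta$. □

**Remark 1**

(i) The exponent $1/p$ is optimal. This is shown by a smooth convex function on $\mathbb R$ that equals a small multiple of $x^{p+1}$ near $0$.

(ii) In finite dimensions, case (a) of Theorem 2 is what center manifold theory leads one to expect. The proof above needs no spectral gap.

(iii) Both theorems extend to the case where $\operatorname{Fix}T$ is a closed subspace $F$, with rates and bounds measured by $\operatorname{dist}(\cdot,F)$. Indeed, $\langle Gx,x-w\rangle\ge0$ for all $w\in F$ forces $Gx\perp F$. Then $\frac12\|G(x+w)-Gx\|^2\le\langle G(x+w)-Gx,w\rangle=0$. So $T$ is the product of the identity on $F$ and a mapping of $F^\perp$ with a unique fixed point.

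## 4 Sharpness of the Thresholds

Both examples are sums of convex functions attached to the scales $\sigma_m:=2^{-m}$, $m\ge1$. We fix a convex $C^\infty$ function $\Theta$ with $\Theta=0$ on $(-\infty,2]$ and $\Theta'=1$ on $[3,\infty)$. As before, $s=\nu+\theta$.

In the first example each coordinate axis is slower than the preceding ones. A linear mapping of this kind would converge arbitrarily slowly. We prevent this by letting any nonzero coordinate, while it decays, damp all sufficiently distant coordinates at least twice as fast.

**Theorem 3** (Fast convergence without an error bound) *Let $s>1$ and $0<\beta<\frac1{2(s-1)}$. There is a gradient step $T$ on $\ell_2$, of class $\mathcal C^s$ and with $\operatorname{Fix}T=\{0\}$, such that*

(i) *$\|T^nx\|=O(n^{-\beta})$ for every $x\in\ell_2$;*

(ii) *$T$ has no error bound on any ball about $0$.*

*Proof* Put $a:=1/(2\beta)>s-1$ and $c_{jm}:=\min\{j,m\}$. Define

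$$Q(x):=\sum_{j\ge1}\frac{x_j^2}{j},\qquad U_m(x):=\frac{Q(x)}{\sigma_m}+\sum_{j\ge1}\left(\sqrt{\frac{\sigma_m^2}{c_{jm}^2}+x_j^2}-\frac{\sigma_m}{c_{jm}}\right).$$

For a small $\lambda>0$, let

$$f(x):=\lambda\sum_{m\ge1}\sigma_m^{1+a}\,\Theta(U_m(x)),\qquad T:=\mathrm{Id}-\nabla f.$$

Each summand is convex and nonnegative, and vanishes near $0$.

*Step 1: smoothness.* The function $U_m$ is a sum of functions of one coordinate. Differentiating them gives $\|D^rU_m\|\le C_r(m/\sigma_m)^{r-1}$ for $r\ge2$. Since $U_m\ge0$, the case $r=2$ implies $\|\nabla U_m\|^2\le C(m/\sigma_m)U_m$.

The derivatives $\Theta^{(l)}$ with $l\ge2$ vanish outside $[2,3]$. In the chain rule for $D^r(\Theta\circ U_m)$, a term containing such a derivative is therefore at most $C(m/\sigma_m)^{r-l/2}$. Together with the term $\Theta'D^rU_m$, this gives

$$\|D^r(\Theta\circ U_m)\|\le C_r(m/\sigma_m)^{r-1}\quad\text{on }\ell_2,\qquad r\ge2.$$

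So the derivatives of the summands of orders $2,\dots,\nu+1$ are uniformly summable. Interpolating between orders $\nu+1$ and $\nu+2$, the $\theta$-Hölder constant of the $(\nu+1)$-st derivative of the $m$-th summand is at most $Cm^{\nu+1}\sigma_m^{a+1-s}$. This is summable as well. Hence $f$ is of class $\mathcal C^{s+1}$ with bounded Hessian, and $T$ is a gradient step for small $\lambda$.

*Step 2: the iteration.* Put $w_m(x):=\lambda\sigma_m^a\Theta'(U_m(x))$ and $W:=\sum_mw_m$. Then $(Tx)_j=(1-d_j(x))x_j$, where

$$d_j(x)=\sum_{m\ge1}w_m(x)\left[\frac2j+\left(\frac1{c_{jm}^2}+\frac{x_j^2}{\sigma_m^2}\right)^{-1/2}\right].\tag{10}$$

The bracket is at most $2+\min\{j,m\}$. Thus

$$\tfrac2jW\le d_j\le(j+2)W,\tag{11}$$

and we can take $\lambda$ so small that $d_j\le1/2$ everywhere. If $x\ne0$, then $W(x)>0$, so $\operatorname{Fix}T=\{0\}$. Along a Picard sequence every coordinate keeps its sign and decreases in absolute value. By dominated convergence the sequence converges in norm, necessarily to $0$.

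*Step 3: proof of (ii).* Let $e_j$ be the $j$-th unit vector and let $0<\rho\le1$. If $\sigma_m\ge1/j$, then $U_m(\rho e_j)\le2$, so $w_m(\rho e_j)=0$. By (10),

$$\|G(\rho e_j)\|\le\lambda\sum_{\sigma_m<1/j}(2+m)\sigma_m^a\to0\quad\text{as }j\to\infty.$$

Now apply Fact 1.

*Step 4: proof of (i).* Let $x^n:=T^nx^0$ with $x^0\ne0$, and fix $k$ with $x_k^0\ne0$. Then $x_k^n\ne0$ for all $n$. Constants may now depend on $x^0$. Choose an integer $K\ge2$ with

$$(1-2^{-a})K/\sqrt2\ge2(k+2).$$

Since $x^n\to0$, we may discard finitely many iterates and assume that $w_m(x^n)=0$ for all $m<K$ and all $n$.

For $x=x^n$, let $m_*$ be the least $m$ with $3\sigma_m\le Q(x)$. Then $w_m=\lambda\sigma_m^a$ for all $m\ge m_*$. In particular $m_*\ge K\ge2$, so $\sigma_{m_*}>Q(x)/6$. Also $\sum_{m>m_*}w_m=2^{-a}\sum_{m\ge m_*}w_m$. Consequently,

$$W\ge\lambda(Q/6)^a,\qquad\sum_{m=K}^{m_*}w_m\ge(1-2^{-a})W.\tag{12}$$

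Choose $J\ge\max\{K,k\}$ such that $|x_j^0|\le(x_k^0)^2/(6kK)$ for all $j>J$. We claim that

$$|x_j^n|\le|x_j^0|\,(x_k^n/x_k^0)^2\qquad\forall j>J,\ n\ge0.\tag{13}$$

If (13) holds at time $n$, then $|x_j^n|\le Q(x^n)/(6K)\le\sigma_m/K$ for $m\le m_*$. For $K\le m\le m_*$ we also have $c_{jm}\ge K$, so the bracket in (10) is at least $K/\sqrt2$. By (11), (12) and the choice of $K$,

$$d_j\ge2(k+2)W\ge2d_k.$$

Hence $1-d_j\le(1-d_k)^2$, and (13) holds at time $n+1$.

By (13), $\sum_{j>J}(x_j^n)^2\le C(x_k^n)^4\le CQ(x^n)$. The first $J$ coordinates contribute at most $JQ(x^n)$, so $\|x^n\|^2\le CQ(x^n)$. Using (11) and (12) once more,

$$\|x^n\|^2-\|x^{n+1}\|^2\ge\sum_jd_j(x_j^n)^2\ge2WQ\ge c\|x^n\|^{2+2a}.$$

Fact 3 gives $\|x^n\|=O(n^{-1/(2a)})=O(n^{-\beta})$. □

In the plane an error bound always exists [10, Theorem 3]. To make it arbitrarily bad, we place very flat stretches of $f$ along one half-line. Between these stretches, we steer the iterates into a sector where the flatness is not felt.

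**Theorem 4** (Fast convergence with an arbitrarily bad error bound) *Let $s>1$, and let $\kappa:\mathbb R_+\to\mathbb R_+$ satisfy $\lim_{t\searrow0}\kappa(t)=0$. There is a gradient step $T$ on $\mathbb R^2$, of class $\mathcal C^s$ and with $\operatorname{Fix}T=\{0\}$, such that*

(i) *$\|T^nx\|=O(n^{-1/(s-1)})$ for every $x\in\mathbb R^2$;*

(ii) *there are nonzero points $\xi_i\to0$ with $\kappa(\|\xi_i-T\xi_i\|)\le\|\xi_i\|/i$.*

*Proof* Put $a:=s-1$, and let $(r,\phi)$ be polar coordinates. Choose $C^\infty$ functions as follows:

- $\psi$ is convex, equals $t^2$ for $t\le-1/2$, and is constant for $t\ge-1/4$. Then $0\le\psi\le1/4$ on $[-1/2,\infty)$.
- $\chi\ge0$ is supported in $[2,8]$ and equals $1$ on $[3,6]$.
- $Y$ is $2\pi$-periodic, with $Y'<0$ on $(-5\pi/6,5\pi/6)$ and $Y'>0$ on $(5\pi/6,7\pi/6)$.

Define

$$P(x):=\Theta(r^2)+\epsilon\chi(r)Y(\phi),\qquad Z(x):=\Theta(\psi(x_1)+x_2^2).$$

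The Hessian of $\Theta(r^2)$ is $2\,\mathrm{Id}$ for $r\ge2$, so we can fix $\epsilon>0$ small enough that $P$ is convex. The function $Z$ is convex too. Both vanish on the unit disc, are nonnegative, and have bounded derivatives of every order at least two. In addition, $Z$ vanishes on the half-line $\Gamma:=\mathbb R_+\times\{0\}$, and

$$Z(x)=\Theta(r^2)\quad\text{on the sector }\Sigma:=\{x:x_1\le-r/2\}.\tag{14}$$

Indeed, on $\Sigma$ either $x_1\le-1/2$, or $r<1$ and both sides vanish.

We shall choose integers $1=m_1<m_1'<m_2<m_2'<\cdots$ with $m_{i+1}=m_i'+i$. Let $F_m:=Z$ if $m_i\le m<m_i'$ for some $i$, and $F_m:=P$ otherwise. Put

$$f(x):=\lambda\sum_{m\ge1}\sigma_m^{2+a}F_m(x/\sigma_m),\qquad T:=\mathrm{Id}-\nabla f.$$

The constants below, including $\lambda$, do not depend on the choice of these integers, except in the final estimate for an individual sequence.

*Step 1: smoothness.* The $j$-th derivative of the $m$-th summand is $O(\sigma_m^{s+1-j})$ for $j\ge2$. These bounds are summable for $j\le\nu+1$. If $\theta<1$, the $(\nu+1)$-st derivative of $f$ is $\theta$-Hölder because

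$$\sum_m\min\{\sigma_m^\theta,\sigma_m^{\theta-1}h\}\le Ch^\theta\quad\forall h>0.$$

If $\theta=1$, observe that the derivatives of $P$ and $Z$ of order at least three are supported in

$$\{1\le r\le8\}\cup\{1\le\operatorname{dist}(x,\Gamma)\le2\}\cup\{-1/2\le x_1\le-1/4\}.$$

Each point lies in boundedly many dyadic dilates of this set, so the $(\nu+1)$-st derivative of $f$ is Lipschitz.

Thus $T$ is of class $\mathcal C^s$, and we fix $\lambda$ so that $\nabla f$ is $\frac14$-Lipschitz. Infinitely many $F_m$ equal $P$, so $f>0$ away from $0$ and $\operatorname{Fix}T=\{0\}$. The gradient of the $m$-th summand has norm at most $C\sigma_m^ar$ and vanishes if $r\le\sigma_m$. Hence

$$\|Gx\|\le\min\{r/4,\,Cr^{1+a}\}.\tag{15}$$

*Step 2: proof of (ii).* Let $\xi_i:=(\sigma_{m_i},0)$. Every summand with $m<m_i'$ vanishes at $\xi_i$, and so does its gradient. Therefore $0<\|G\xi_i\|\le C\sigma_{m_i'}^a$. Given $m_i$, choose $m_i'$ so large that $\kappa\le\sigma_{m_i}/i$ on $(0,C\sigma_{m_i'}^a]$.

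*Step 3: every Picard sequence eventually stays in $\Sigma$.* A Picard sequence of the firmly nonexpansive mapping $T$ converges to $0$, with $r$ nonincreasing. By (15), if it starts away from $0$, it never reaches $0$. Let $B$ be the angular component of $-Gx$. One step changes $\phi$ by an amount $\Delta$ with $\sin\Delta=B/\|Tx\|$, and

$$|\Delta|\le\arcsin(1/4)<\pi/12.$$

The sector $\Sigma$ corresponds to $2\pi/3\le\phi\le4\pi/3$ modulo $2\pi$. There, by (14), $\Delta$ is zero or has the sign of $-Y'(\phi)$. It follows that both angular intervals

$$[-3\pi/4,\,7\pi/6]\qquad\text{and}\qquad[2\pi/3,\,7\pi/6]$$

are invariant. A sequence that is ever outside $\Sigma$ therefore either enters the second interval and stays in $\Sigma$, or remains forever in $[-3\pi/4,2\pi/3)$.

We rule out the latter possibility. On that interval, $-Y'\ge c$. Let $\ell\ge3$ be a fixed integer, and consider the consecutive steps at which

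$$2^\ell\sigma_{m_{i+1}}\le r\le\sigma_{m_i'}.\tag{16}$$

Some $m$ with $m_i'\le m<m_{i+1}$ satisfies $r/\sigma_m\in[3,6]$. Its summand is of type $P$ and contributes at least $cr^{1+a}$ to $B$. All other summands of type $P$ contribute nonnegatively. Those of type $Z$ with $m<m_i'$ contribute nothing, and the remaining ones contribute at most

$$C\sigma_{m_{i+1}}^ar\le C2^{-\ell a}r^{1+a}$$

in absolute value. For $\ell$ large, therefore, $\Delta\ge cr^a$ at each step satisfying (16).

By (15), each such step decreases $\log r$ by at most $Cr^a$. For large $i$ the sequence must cross the whole range (16), whose logarithmic length is $(i-\ell)\log2$. In doing so, $\phi$ increases by at least $ci-C$. This is impossible within a bounded interval of angles.

*Step 4: proof of (i).* For small nonzero $x\in\Sigma$, choose $m$ with $r/\sigma_m\in[8,16)$. By (14), $F_m(x/\sigma_m)\ge\Theta(64)>0$, whichever type $F_m$ has. Hence $f(x)\ge cr^{2+a}$. By Fact 2 and convexity,

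$$\|x\|^2-\|Tx\|^2\ge\langle Gx,x\rangle\ge f(x)\ge c\|x\|^{2+a}.$$

Step 3 and Fact 3 now give $\|T^nx\|=O(n^{-1/a})$ for every $x$. □

**Remark 2**

(i) Both examples satisfy Assumption 1(b), and also 1(a) when $s\le2$. Theorem 4 shows that Theorem 2 fails at its endpoint $\beta=1/(s-1)$, even if the Hölder function is replaced by any function prescribed in advance. Theorem 3 shows that the threshold in Theorem 1 cannot be lowered. We have not determined what happens at $\beta=1/(2(s-1))$ itself.

(ii) Letting $s\searrow1$ in Theorem 3 shows that no pointwise power rate, however fast, can replace the uniform hypothesis of [10, Theorem 4]. This is so even for continuously differentiable, firmly nonexpansive mappings with a unique fixed point.

(iii) For $s>2$ and mappings that are not gradient steps, our positive results are only those obtained by taking $s=2$. We do not know whether invertibility of $T'(0)$ can be dropped from Assumption 1(a), and we have not treated fixed point sets that are not affine.
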